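# OPTIMAL DESIGN OF EXPERIMENT FOR THE EQUAL-WEIGHT LEGENDRE EXPANSION OF A MULTIDIMENSIONAL SIGNAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Legendre coefficients of a signal on $[-1,1]^d$, of degree less than $N$ in each variable, are estimated by plain averages over $n$ design points. We ask how small the error caused by the design itself can be.

For a constant signal and $N^d\le n\le c_0(d)N^{2d}$, that is, below Bernstein's threshold for exact equal-weight quadrature, we prove that the least squared error has the order
$$N^{2d}n^{-2}\Big(1+\log\min\{n/N^d,\;N^{2d}/n\}\Big)^{d-1}.$$
For sequential designs we find the exact order on average over the sample size. It carries $d$ logarithms instead of $d-1$. Both bounds are attained in the mean by scrambled Niederreiter designs which do not depend on $N$.

We give two applications. With the scrambled sequence and a non-random $N\to\infty$, $N^d=o(n)$, the design error is $o(N^d/n)$ for every bounded signal, with no smoothness assumed. Without noise, we find the best rate of this method on every Hölder ball; its form changes at smoothness $d$.

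**1. Statement of problem.** A *plan* is a list $V=(x_1,\dots,x_n)$ of points of $[-1,1]^d$, $d\ge1$, with repetitions allowed. One observes
$$y_i=f(x_i)+\sigma\xi_i ,$$
where the $\xi_i$ are uncorrelated and centered, have unit variance, and are independent of the plan.

Let $\mu$ be the uniform probability measure on the cube (or on $[-1,1]$), and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $L_k=\sqrt{2k+1}\,P_k$ be the orthonormal Legendre polynomials, and let $\phi_k$, $k\in R(N)=\{0,\dots,N-1\}^d$, be their tensor products. Up to normalization, the estimate of Ostrovsky and Sirota [1] at truncation level $N$ is
$$f_{n,N}=\sum_{k\in R(N)}\Big(\frac1n\sum_{i=1}^n y_i\phi_k(x_i)\Big)\phi_k .$$
Apart from truncation and noise, it suffers from the *design error*
$$\Sigma^2(f,V,N)=\sum_{k\in R(N)}\Big(\frac1n\sum_{i=1}^n f(x_i)\phi_k(x_i)-\int f\phi_k\,d\mu\Big)^2 .$$

In [1] a Niederreiter sequence is chosen because its discrepancy is nearly minimal, and the bound $\Sigma^2\le CN^{2d+1}n^{-2}\log^{2d}n$ is stated under a smoothness condition. But the risk depends on $\Sigma$, and the discrepancy gives only an upper bound for it.

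**We determine the least order of $\Sigma$ over all plans, both of fixed size and sequential, and we construct plans which attain it.**

The basic case is $f\equiv1$, for which we write $\Sigma(V,N)$. If $\mathcal P_N$ is the span of the $\phi_k$, $k\in R(N)$, then
$$\Sigma(V,N)=\sup\Big\{\Big|\frac1n\sum_{i=1}^n p(x_i)-\int p\,d\mu\Big|:\ p\in\mathcal P_N,\ \|p\|\le1\Big\}.\tag{1}$$

Earlier results describe the two ends of the range $N^d\le n\le N^{2d}$.

* Bernstein [2] proved that for $d=1$ the least $n$ for which (1) can vanish has the order $N^2$. Products of his rules give $\Sigma=0$ with $O(N^{2d})$ points. Exact equal-weight rules on other domains and for other weights are studied in [3]–[5].
* The Cassels–Montgomery inequality and its versions on manifolds [6], [7] bound the analogous quantity below by $cD/n-1$, where $D$ is the number of basis functions. This says nothing once $n$ is a large multiple of $D$.

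We know of no earlier determination of the order between these ends, even for $d=1$.

The estimate $f_{n,N}$ is also known as quasi-regression [8] and, without noise, as an equal-weight form of hyperinterpolation [9]. Upper bounds for quasi-Monte Carlo points are given in [10], and a deterioration with growing degree on Halton points in the cube is observed numerically in [11]. Least squares on low-discrepancy points is proved stable in [12] when $n\ge N^{2d}$, up to logarithms.

**2. Denotations. Construction of the plans.** The positive constants $c,C$, and those hidden in $\asymp$, depend only on $d$, and on $s$ when a Hölder class is involved. With $\log_+=\max(\log,0)$, put
$$\ell(n,N)=1+\log_+\min\{n/N^d,\ N^{2d}/n\},\qquad \lambda(n,N)=1+\log_+\min\{n/N^d,\ N\}.$$

Dyadic intervals are obtained from $[-1,1]$ by repeated halving, and dyadic boxes are their products. Niederreiter [13] constructed, for some $t=t(d)$, a *$(t,d)$-sequence in base 2*. This means that for all integers $m\ge t$ and $a\ge0$, every dyadic box of measure $2^{t-m}$ contains exactly $2^t$ of the points with indices $a2^m<i\le(a+1)2^m$. We fix such a sequence.

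Owen's *scrambling* [14] interchanges the two halves of each dyadic interval, in each coordinate, independently with probability $1/2$. The result is almost surely a $(t,d)$-sequence, and each of its points has the law $\mu$.

**The plan $V_n^{\rm seq}$** consists of the first $n$ points of the scrambled sequence.

**The plan $V_n^{\rm fix}$**, $n\ge2$, is built as follows. Let $2^m\in(n/4,n/2]$. Write $n=n_1+\dots+n_q$, where $n_1=n_q=2^m$ and the other terms are the powers of two in the binary expansion of $n-2^{m+1}$. Cut $[-1,1]$ from left to right into intervals $I_a$ with $\mu(I_a)=n_a/n$. In each slab $I_a\times[-1,1]^{d-1}$ place the affine image of an independent copy of $V_{n_a}^{\rm seq}$. Note that $I_2,\dots,I_{q-1}\subset[-1/2,1/2]$.

Neither plan depends on $N$. In both, the average of the laws of the points is $\mu$. Hence, if $\rho(N)$ denotes the squared distance from $f$ to $\mathcal P_N$,
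$$\mathbf E\|f_{n,N}-f\|^2=\rho(N)+\sigma^2N^d/n+\mathbf E\,\Sigma^2(f,V,N).\tag{2}$$
The first two terms are the risk of the projection estimate in the white noise model.

**3. Precision of the plans. Main result.**

**Theorem 1 (fixed size).** *There is $c_0=c_0(d)\in(0,1]$ with the following properties.*

*(a) If $N^d\le n\le c_0N^{2d}$, then every plan $V$ of $n$ points satisfies*
$$\Sigma^2(V,N)\ge c\,N^{2d}n^{-2}\,\ell^{\,d-1}(n,N).$$

*(b) If $2\le n\le N^{2d}$, then*
$$\mathbf E\,\Sigma^2(V_n^{\rm fix},N)\le C\,N^{2d}n^{-2}\,\ell^{\,d-1}(n,N).$$

By Bernstein's theorem, the restriction $n\le c_0N^{2d}$ in (a) can be improved only in the constant. For sequences there is no such threshold.

**Theorem 2 (sequential plans).** *(a) Let $x_1,x_2,\dots$ be any sequence in the cube, and let $V_n=(x_1,\dots,x_n)$. For all integers $N\ge3$ and $M\ge N^d$,*
$$\frac1M\sum_{n=1}^M n^2\,\Sigma^2(V_n,N)\ge c\,N^{2d}\lambda^d(M,N).$$

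*(b) For all $n,N\ge1$,*
$$n^2\,\mathbf E\,\Sigma^2(V_n^{\rm seq},N)\le C\,N^{2d}\lambda^d(n,N).$$

Since $\lambda$ is non-decreasing in $n$, (b) matches (a).

The exponents $d-1$ and $d$ are those of the theorems of Roth [16] and Proinov [17] on the squared $L^2$ discrepancy of sets and of sequences. Here the test functions form a finite-dimensional space, and the logarithms come from the boundary of the cube.

**Remark.** Letting $M\to\infty$ in Theorem 2(a), we obtain for every sequence and every $N\ge3$
$$\max_{0\ne k\in R(N)}\ \limsup_{n\to\infty}\Big|\sum_{i\le n}\phi_k(x_i)\Big|\ge c\,(N\log N)^{d/2}.$$
For exponential sums on the circle, Clunie [18] proved the corresponding lower bound $c\sqrt k$ for infinitely many frequencies $k$. A scrambled van der Corput sequence gives there the upper bound $C\sqrt{k\log 2k}$ [19]. For Legendre sums a logarithm is thus unavoidable.

**4. Denoising without smoothness.** Let $d\omega=\prod_j(1-x(j)^2)^{-1/2}d\mu$, where $x(j)$ are the coordinates of $x$. This is a finite measure, so $L^2(\omega)$ contains all bounded measurable functions.

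**Theorem 3.** *Let either $V=V_n^{\rm seq}$ and $\Lambda=\lambda^d(n,N)$, or $V=V_n^{\rm fix}$, $2\le n\le N^{2d}$ and $\Lambda=\ell^{\,d-1}(n,N)$. For all $f\in L^2(\omega)$ and $g\in\mathcal P_N$,*
$$\mathbf E\,\Sigma^2(f,V,N)\le C\,\frac{N^d}{n}\int(f-g)^2d\omega+C\|g\|_\infty^2\Big(\frac{N^d}{n}\Big)^2\Lambda.\tag{3}$$
*In particular, for the plan $V_n^{\rm seq}$, every fixed $f\in L^2(\omega)$, and non-random $N\to\infty$ with $N^d/n\to0$,*
$$\mathbf E\|f_{n,N}-f\|^2=\rho(N)+(\sigma^2+o(1))\,N^d/n .$$

For comparison, [1] restricts $N$ to at most $n^{1/(d+1)}$. For a power decay $\rho(N)\asymp N^{-\beta}$ it also requires $\beta>d$, which places the optimal level in the region $N^{2d}=o(n)$.

**5. Recovery of a noiseless signal.** Let $\mathcal F_s$, $s>0$, be the unit ball of the Hölder space $C^s([-1,1]^d)$, normed so that $1\in\mathcal F_s$. For $\sigma=0$ put
$$\mathcal E(n,s)=\inf\ \sup_{f\in\mathcal F_s}\big(\mathbf E\|f_{n',N}-f\|^2\big)^{1/2}.$$
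The infimum is over all $N$ and all plans, random or not, of any size $n'\le n$.

**Theorem 4.** *As $n\to\infty$,*
$$\mathcal E(n,s)\asymp\begin{cases}\big(n^{-1}\log^{(d-1)/2}n\big)^{s/(s+d)},&0<s<d,\\[2pt] n^{-s/(2d)},&s\ge d.\end{cases}$$

**6. Proofs.** Put
$$\kappa(z)=\frac{N}{\sqrt{1-z^2}+1/N},\qquad K(x)=\prod_{j=1}^d\kappa(x(j)).$$
Near $x$, polynomials from $\mathcal P_N$ resolve cells of measure about $1/K(x)$. Points of weight $1/n$ cannot follow them where $K$ is much larger than $n$, and the main error arises in the layer $K\asymp n$. A sequence passes through all sample sizes, so it pays for all layers with $K\le M$. We now make this precise.

**A. The boundary layers.** For $\alpha=0,1$ and $k\ge1$, the Jacobi polynomials satisfy [20, Theorem 7.32.2]
$$|P_k^{(\alpha,\alpha)}(\cos\theta)|\le C\min\{k^\alpha,\ k^{-1/2}(\sin\theta)^{-\alpha-1/2}\}.$$
Also $P_k'=\frac{k+1}2P_{k-1}^{(1,1)}$ and $\min\{N,1/\sin\theta\}\le2\kappa(\cos\theta)/N$. Therefore
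$$\sum_{k<N}L_k^2\le C\kappa,\qquad\sum_{k<N}(L_k')^2\le C\kappa^3.\tag{4}$$

Let $b=\lfloor\log_2N\rfloor$. Divide $[-1,1]$ into the zones
$$A_u=\{2^{-u-1}<\sqrt{1-z^2}\le2^{-u}\}\quad(0\le u<b),\qquad A_b=\{\sqrt{1-z^2}\le2^{-b}\}.$$
Then $\mu(A_u)\asymp4^{-u}$, and $\kappa\asymp N2^u$ on $A_u$. Thus a product of zones with $u_1+\dots+u_d=r$ has measure $\asymp4^{-r}$, and $K\asymp N^d2^r$ on it. The number $a_r$ of such products satisfies
$$a_r\asymp(1+\min\{r,db-r\})^{d-1},\qquad0\le r\le db.\tag{5}$$
Indeed, by symmetry we may assume $r\le db/2$, and the upper bound is clear. For the lower bound, start with a vector $u$ whose entries are $\lfloor r/d\rfloor$ or $\lceil r/d\rceil$, the last being $\lfloor r/d\rfloor$. Then move at most $\lfloor r/d\rfloor/d$ units from each of the other entries to the last one.

For $T>0$ put $r_0=\log_2(T/N^d)$. By (5), $a_r\le C\ell^{\,d-1}(T,N)(1+|r-r_0|)^{d-1}$. Moreover $a_r\le(1+r)^{d-1}$ and $\sum a_r=(b+1)^d$. Hence
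$$\sum_ra_r2^{-|r-r_0|/2}\le C\ell^{\,d-1}(T,N),\qquad\sum_ra_r2^{-(r-r_0)_+/2}\le C\lambda^d(T,N).\tag{6}$$

Now let $N^d\le T\le N^{2d}$ and $w=\min\{K/T,T/K\}^3$. Then
$$\int w\,d\mu\asymp(N^d/T)^2\,\ell^{\,d-1}(T,N),\qquad\int Kw\,d\mu\ge c_1T\int w\,d\mu,\tag{7}$$
with $c_1=c_1(d)>0$. The upper bound for $\int w\,d\mu\asymp\sum a_r4^{-r}8^{-|r-r_0|}$ follows from (6). Both lower bounds follow by keeping only $r=\min\{\lfloor r_0\rfloor,db\}$, for which $|r-r_0|\le d$.

Finally, keeping only the products with all $u_j\le\min\{r_0/d,b\}$, we get
$$\int\min\{K,T\}^2d\mu\ge cN^{2d}\lambda^d(T,N),\qquad T\ge N^d.\tag{8}$$

**B. A positive kernel.** Positive kernels are the tool of the Cassels–Montgomery method [6], [7], and powers of the Fejér kernel are used for exact rules in [4]. We need a kernel adapted to $K$.

For $z=\cos\theta$, $z'=\cos\theta'$ with $\theta,\theta'\in[0,\pi]$, put $\delta(z,z')=1+N|\theta-\theta'|$. Then $\kappa(z)\le\delta(z,z')\kappa(z')$. Since $d\mu(z')=\frac12\sin\theta'\,d\theta'\le N\,d\theta'/(2\kappa(z'))$, we have
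$$\int\delta^{-3}(z,z')\,d\mu(z')\le\frac1{\kappa(z)}.\tag{9}$$
Direct integration also gives $\mu\{z':\delta(z,z')\le2\}\ge c/\kappa(z)$.

Let $m=\lceil N/4\rceil$ and
$$J(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^8 .$$
The function $J(\theta-\theta')+J(\theta+\theta')$ is a non-negative polynomial in $z'$ of degree at most $4(m-1)<N$. It is at most $C\delta^{-8}$, because the distance from $\theta+\theta'$ to $2\pi\mathbb Z$ is at least $|\theta-\theta'|$. It is at least $c$ when $\delta\le2$. So its integral in $z'$ is $\asymp1/\kappa(z)$.

Divide it by this integral and take the product over the coordinates. We obtain a kernel $H(x,y)\ge0$ such that
$$H(x,\cdot)\in\mathcal P_N,\qquad\int H(x,y)\,d\mu(y)=1,\qquad H(x,y)\le CK(x)\Delta^{-8}(x,y),$$
where $\Delta(x,y)=\prod_j\delta(x(j),y(j))$. On the set $O(y)=\{x:\delta(x(j),y(j))\le2\text{ for all }j\}$ we have
$$H(x,y)\ge cK(y),\qquad K(x)\asymp K(y);\qquad\text{and}\quad\mu(O(y))\ge c/K(y).\tag{10}$$

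Call a positive function $W$ *regular* if $W(x)\le\Delta^4(x,y)W(y)$ for all $x,y$. Since $K(x)\le\Delta(x,y)K(y)$, the functions $1$, $w$, $Kw$ and $\min\{K,T\}^2$ are regular. For regular $W$, (9) gives
$$\int H(x,y)W(x)\,d\mu(x)\le CK(y)W(y)\int\Delta^{-3}(x,y)\,d\mu(x)\le CW(y).$$
Taking $W=1$ and applying Schur's test, we see that the integral operator with kernel $H$ has norm at most $C$ on $L^2(\mu)$.

For $V_n=(x_1,\dots,x_n)$ define
$$F_n(x)=\sum_{i\le n}H(x,x_i),\qquad G_n=F_n-n .$$
Since $H(x,\cdot)\in\mathcal P_N$, the function $G_n$ is the image under this operator of the polynomial $\sum_{0\ne k\in R(N)}\big(\sum_{i\le n}\phi_k(x_i)\big)\phi_k$. That polynomial has norm $n\Sigma(V_n,N)$. Therefore
$$\|G_n\|\le Cn\,\Sigma(V_n,N),\qquad\int F_nW\,d\mu\le C\sum_{i\le n}W(x_i)\quad(W\text{ regular}).\tag{11}$$

**C. Proof of Theorem 1(a).** Take $T=An$, where the constant $A\ge1$ is chosen below, and put $c_0=1/A$. Then $N^d\le T\le N^{2d}$, so (7) applies.

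Expand $F_n^2$ and discard the non-diagonal terms, which are non-negative. By (10), and by (11) with $W=Kw$,
$$\int F_n^2w\,d\mu\ge\sum_i\int_{O(x_i)}H^2(x,x_i)w(x)\,d\mu(x)\ge c\sum_iK(x_i)w(x_i)\ge c_2\int F_nKw\,d\mu ,$$
where $c_2>0$ does not depend on $A$.

Put $Z=\int w\,d\mu$ and substitute $F_n=n+G_n$. Since $w\le1$, the left side is at most $2n^2Z+2\|G_n\|^2$. Since $K^2w\le T^2$, we have $\|Kw\|\le T\sqrt Z$. Using (7), we obtain
$$2n^2Z+2\|G_n\|^2\ge c_1c_2An^2Z-c_2An\sqrt Z\,\|G_n\|.$$
Fix $A$ so that $c_1c_2A\ge4$. Then
$$2\|G_n\|^2+c_2An\sqrt Z\,\|G_n\|\ge2n^2Z,$$
whence $\|G_n\|^2\ge cn^2Z$. By (7), $n^2Z\asymp N^{2d}\ell^{\,d-1}(n,N)$. The assertion follows from (11). ∎

**D. Proof of Theorem 2(a).** Put
$$U(x)=\min\{K(x),M\},\qquad Y=\int U^2d\mu,\qquad D=\frac1M\sum_{n=1}^M\|G_n\|^2 .$$
We shall prove that $Y\le C(D+1)$.

Fix $x$, and write $U=U(x)$ and $h_i=H(x,x_i)$. The function
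$$G(v)=\sum_{i\le v}h_i-v,\qquad0\le v\le M,$$
decreases with unit speed and jumps up by $h_i$ at time $i$. At integer times it equals $G_n(x)$, and $G(0)=0$. Define
$$\Phi(z)=\int_0^z\min\{\zeta^2,U^2\}\,d\zeta .$$
Then $0\le\Phi'(z)\le z^2$ and $|\Phi(z)|\le Uz^2\le Mz^2$.

Let $\Gamma_i(x)\ge0$ be the jump of $\Phi(G(v))$ at time $i$. The function $(1-v/M)\Phi(G(v))$ vanishes at $v=0$ and at $v=M$. Hence
$$\sum_{i=1}^M\Big(1-\frac iM\Big)\Gamma_i=\int_0^M\Big[\Big(1-\frac vM\Big)\Phi'(G)+\frac{\Phi(G)}M\Big]dv\le2\int_0^MG^2dv\le4\sum_{n=0}^{M-1}\big(G_n^2(x)+1\big).$$

On at least half of any interval of length $h_i$ we have $|\zeta|\ge h_i/4$. Therefore
$$\Gamma_i\ge\tfrac12h_i\min\{h_i/4,U\}^2 .$$
By (10), $\Gamma_i(x)\ge cK(x_i)U^2(x_i)$ for $x\in O(x_i)$, and so $\int\Gamma_i\,d\mu\ge cU^2(x_i)$. Integration in $x$ now gives
$$\sum_{i\le M/2}U^2(x_i)\le CM(D+1).\tag{12}$$

Since $M\ge3$, the segment $[M/4,M/2]$ contains at least $M/8$ integers. For one of them, say $n$, we have $\|G_n\|^2\le8D$. Apply (11) with $W=U^2$, and note that $\|U^2\|\le M\sqrt Y$. This gives
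$$C\sum_{i\le n}U^2(x_i)\ge\int F_nU^2d\mu\ge nY-\|G_n\|\,\|U^2\|\ge M\big(Y/4-\sqrt{8DY}\big).$$
Together with (12), this yields $Y\le C(D+1)$. By (8) and (11), the assertion follows for all $N\ge N_0(d)$.

For $3\le N<N_0(d)$ the required bound is a constant. The vectors $\big(\sum_{i\le n}\phi_k(x_i)\big)_{0\ne k\in R(N)}$ have length $n\Sigma(V_n,N)$. Two consecutive ones are at distance at least $\min(L_1^2+L_2^2)^{1/2}>0$, which gives that bound. ∎

**E. The variance under scrambling.** This step is Owen's variance formula [15], written for our two plans.

For an interval $I$, let $\chi_I$ equal $1$ and $-1$ on its two halves and $0$ elsewhere. A *Haar function* $\chi$ is a product over the coordinates, each factor being either the constant $1$ or $\chi_I$ with $I$ dyadic. We exclude $\chi\equiv1$. For $V_n^{\rm fix}$ we use the affine images of these functions in each slab.

Let $B$ be the support of $\chi$, let $\langle\cdot\rangle_B$ be the mean over $B$, and put $S_\chi=\sum_i\chi(x_i)$.

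The law of a scrambled sequence is invariant under the interchange of the halves of a fixed dyadic interval in one coordinate. This gives $\mathbf ES_\chi=0$. If $\chi\ne\chi'$, choose a coordinate in which their factors differ, and interchange the halves of the shorter interval, counting a constant factor as the longer one. One of the two functions changes sign and the other is unchanged, so $\mathbf ES_\chi S_{\chi'}=0$. Different slabs are independent, and each contains exactly its share of the points. Expanding $p\in L^2(\mu)$ in Haar functions, we obtain for both plans
$$\mathbf E\Big(\sum_ip(x_i)-n\int p\,d\mu\Big)^2=\sum_\chi\langle p\chi\rangle_B^2\;\mathbf ES_\chi^2 .\tag{13}$$

Suppose that $B$ has measure $2^{-j}$ relative to the cube, or to its slab. Split the sequence into consecutive blocks of $2^{j+d+t}$ points. Each complete block has $2^{d+t}$ points in $B$, and $\chi$ sums to zero over it. Only the last, incomplete block contributes to $S_\chi$. So $|S_\chi|$ is at most $2^{d+t}$, and it is also at most the number of points in $B$, whose mean is $n\mu(B)$. Hence
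$$\mathbf ES_\chi^2\le C\min\{1,n\mu(B)\}.\tag{14}$$
In $V_n^{\rm fix}$ every slab has a power of two as its number of points, so in addition
$$S_\chi=0\quad\text{whenever}\quad n\mu(B)\ge2^{d+t}.\tag{15}$$
By (14) and Bessel's inequality, the quantity (13) is at most $Cn\|p\|^2$.

**F. Proof of Theorems 1(b) and 2(b).** Put $e(I)=\sum_{k<N}\langle L_k\chi_I\rangle_I^2$.

**Lemma.** *For any family of disjoint intervals in $[-1,1]$ of the same measure $\epsilon$,*
$$\sum_Ie(I)\le C\min\{\epsilon^{-2},\ N^2,\ N^4\epsilon\}.$$

*Proof.* Bessel's inequality gives $e(I)\le1/\epsilon$, and there are at most $1/\epsilon$ intervals. This proves the first bound. The Cauchy–Schwarz and Poincaré inequalities, together with (4), give
$$e(I)\le C\epsilon^{-1}\int_I\kappa\,d\mu,\qquad e(I)\le C\epsilon\int_I\kappa^3d\mu .$$
The third bound follows, because $\int\kappa^3d\mu\le CN^4$.

It remains to prove the bound $CN^2$ for $N^{-2}\le\epsilon\le N^{-1}$. The intervals which meet the set $\{\sqrt{1-z^2}\le N\epsilon\}$ lie in the set $\{1-z^2\le5(N\epsilon)^2\}$. The integral of $\kappa$ over the latter set is at most $CN^2\epsilon$. The integral of $\kappa^3$ over $\{\sqrt{1-z^2}>N\epsilon\}$ is at most $CN^2/\epsilon$. Apply the first estimate of $e(I)$ to the intervals which meet the set, and the second to all others. ∎

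Say that $\chi_I$ has *level* $u\in\mathbb Z$ if $2^{-b-u-1}<\mu(I)\le2^{-b-u}$. In each coordinate, the intervals of one level have equal measures and are disjoint. This also holds in the first coordinate of $V_n^{\rm fix}$, taken over all slabs together, since all measures there have the form $2^i/n$. By the Lemma,
$$\sum_{I\text{ of level }u}e(I)\le CN^2\,2^{-\operatorname{dist}(u,[0,b])}.\tag{16}$$
A factor constant on $[-1,1]$ contributes $\sum_k(\int L_k\,d\mu)^2=1$. We assign it to the level $-b$, and (16) remains true.

Now sum (13) over $p=\phi_k$, $k\in R(N)$. The left side becomes $n^2\mathbf E\Sigma^2$, and $\sum_k\langle\phi_k\chi\rangle_B^2$ factors over the coordinates. For $V_n^{\rm fix}$, set aside for the moment those $\chi$ whose first factor is constant on its slab.

Put $r_0=\log_2(n/N^d)$. If the levels of $\chi$ have the sum $r$, then $n\mu(B)\asymp2^{r_0-r}$. By (14) and (15), $\mathbf ES_\chi^2\le C\Psi(r)$, where
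$$\Psi(r)=2^{-(r-r_0)_+/2}\ \text{ for }V_n^{\rm seq},\qquad\Psi(r)=2^{-|r-r_0|/2}\ \text{ for }V_n^{\rm fix}.$$
By (16), the sum is at most
$$CN^{2d}\sum_{u\in\mathbb Z^d}\Psi(u_1+\dots+u_d)\prod_j2^{-\operatorname{dist}(u_j,[0,b])}\le CN^{2d}\sum_{r=0}^{db}a_r\Psi(r).$$
For the last step, replace $u$ by the nearest point of $\{0,\dots,b\}^d$, use $\Psi(r\pm1)\le\sqrt2\,\Psi(r)$, and sum the resulting geometric series. Now (6) gives the two asserted bounds. This proves Theorem 2(b).

It remains to estimate the terms set aside. For every slab,
$$\sum_{k<N}\langle L_k\rangle_{I_a}^2\le CN .$$
For the two outer slabs this follows from Bessel's inequality, since $\mu(I_a)>1/4$. For the inner slabs it follows from (4), since $\kappa\le CN$ on $[-1/2,1/2]$.

By (16), each of the other $d-1$ coordinates contributes a factor at most $CN^2(b+1)$, and $\mathbf ES_\chi^2\le C$. Since $n\le N^{2d}$, there are at most $C(b+1)$ slabs. So these terms total at most $CN^{2d-1}(b+1)^d\le CN^{2d}$. This proves Theorem 1(b). ∎

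**G. Proof of Theorem 3.** As is usual in the analysis of hyperinterpolation [10], we write
$$\Sigma(f,V,N)\le\Sigma(f-g,V,N)+\Sigma(g,V,N).$$
By the last sentence of part E and by (4),
$$\mathbf E\,\Sigma^2(f-g,V,N)\le\frac Cn\int(f-g)^2K\,d\mu\le\frac{CN^d}n\int(f-g)^2d\omega .$$

Next, $\Sigma(g,V,N)$ is the largest quadrature error on the products $gp$ with $p\in\mathcal P_N$ and $\|p\|\le1$. These products belong to $\mathcal P_{2N}$ and have norm at most $\|g\|_\infty$. By (1),
$$\Sigma(g,V,N)\le\|g\|_\infty\,\Sigma(V,2N).$$
Doubling $N$ increases $\ell$ and $\lambda$ by at most a constant, so Theorems 1(b) and 2(b) give (3).

For the second assertion, fix a polynomial $g$ for which $\int(f-g)^2d\omega$ is arbitrarily small. Since $\lambda\le1+\log_+(n/N^d)$, we have $(N^d/n)\lambda^d\to0$. It remains to use (2) and (3). ∎

**H. Proof of Theorem 4.** We use two classical facts.

* By Jackson's theorem, every $f\in\mathcal F_s$ has an approximant $g\in\mathcal P_N$ with $\|f-g\|_\infty\le CN^{-s}$.
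* We have $\sup_{f\in\mathcal F_s}\rho(N)\ge cN^{-2s}$. To see this, add $(2N)^d$ disjoint congruent bumps of height $cN^{-s}$ with random signs. On average, the projection onto $\mathcal P_N$ retains at most the fraction $2^{-d}$ of the squared norm.

Define
$$N_*=\Big\lfloor\big(n/\log^{(d-1)/2}n\big)^{1/(s+d)}\Big\rfloor\ \text{ if }s<d,\qquad N_*=\big\lceil(n/c_0)^{1/(2d)}\big\rceil\ \text{ if }s\ge d .$$
We must prove that $\mathcal E(n,s)\asymp N_*^{-s}$. For large $n$ and all $n'\in[n/2,n]$ we have $N_*^d\le n'\le c_0N_*^{2d}$. If $s<d$, then also $\ell(n',N_*)\asymp\log n$.

*Lower bound.* Repeating all points equally often does not change the noiseless estimate, so we may assume $n'\ge n/2$. If $N\le N_*$, the second fact gives an error of at least $cN_*^{-s}$. If $N>N_*$, take $f\equiv1$. By Theorem 1(a), for every realization of the plan the error is
$$\Sigma(V,N)\ge\Sigma(V,N_*)\ge c\,N_*^d\,n^{-1}\ell^{\,(d-1)/2}(n',N_*)\ge cN_*^{-s}.$$

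*Upper bound for $s<d$.* Take $V_n^{\rm fix}$ and $N=N_*$. Apply (2) and (3) with Jackson's polynomial $g$. The mean squared error is at most
$$CN^{-2s}+C(N^d/n)^2\log^{d-1}n\le CN^{-2s}.$$

*Upper bound for $s\ge d$.* By Bernstein's theorem ([2]; see also [4, Theorem 1.1]), there is an equal-weight rule on $[-1,1]$ with at most $CN^2$ nodes which is exact up to degree $2N$. Choose $N\asymp n^{1/(2d)}$ so that its $d$-th power has $n'\le n$ points.

We now use Sloan's argument [9]. The estimate reproduces $\mathcal P_N$. For $p\in\mathcal P_N$ with $\|p\|=1$, the Cauchy–Schwarz inequality and exactness for $p^2$ give
$$\Big|\frac1{n'}\sum_i(f-g)(x_i)\,p(x_i)\Big|\le\|f-g\|_\infty .$$
Hence $\|f_{n',N}-f\|\le2\|f-g\|_\infty\le CN^{-s}$. ∎

**7. An example.** Let $0<s<d/2$, and take the usual truncation level $N\asymp n^{1/(2s+d)}$ for noisy observations of $f\in\mathcal F_s$. Both white-noise terms in (2) are then at most of the order
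$$\varepsilon=N^d/n\asymp n^{-2s/(2s+d)}.$$
For large $n$, the worst design error over $\mathcal F_s$ is as follows.

| Plan | $\sup_{f\in\mathcal F_s}\mathbf E\,\Sigma^2(f,V,N)$ |
|---|---|
| any $d$-th power of a one-dimensional plan | $\ge c\,\varepsilon^{2/d}$ |
| independent uniform points | $\ge c\,\varepsilon$ |
| any plan | $\ge c\,\varepsilon^2\log^{d-1}n$ |
| $V_n^{\rm fix}$ | $\le C\,\varepsilon^2\log^{d-1}n$ |

The three lower bounds use $f\equiv1$. For the first, keep only the indices $k=(k_1,0,\dots,0)$ and apply Theorem 1(a) in dimension one to the $n^{1/d}$ nodes. For the second, $\mathbf E\Sigma^2=(N^d-1)/n$. The last two rows follow from Theorem 1(a) and from (3).

Thus for $d\ge3$ every grid of this kind, however its nodes are placed, spoils the rate at this truncation level by a power of $n$. This proves, in the present range, the assertion of [1] that grids and independent points are not optimal for this estimate.

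**8. Limits of the results.** The bounds of Theorems 1(b) and 2(b) hold in the mean. They give a non-random optimal plan for each pair $(n,N)$ or $(M,N)$ in the stated ranges. We have not constructed one non-random sequence which is optimal for all $N$ at once. The level $N$ in Theorem 3 is non-random, and the adaptive choice of [1] is not analysed here. All lower bounds concern equal weights.

**References**

1. Ostrovsky E., Sirota L. *Optimal adaptive nonparametric denoising of multidimensional-time signal.* arXiv, September 2008.
2. Bernstein S.N. *On quadrature formulas with positive coefficients.* Izv. Akad. Nauk SSSR, Ser. Mat., 1937, v. 1, 479–503.
3. Korevaar J., Meyers J.L.H. *Chebyshev-type quadrature on multidimensional domains.* J. Approx. Theory, 1994, v. 79, 144–164.
4. Gilboa S., Peled R. *Chebyshev-type quadratures for doubling weights.* arXiv:1507.01505.
5. Dai F., Feng H. *Chebyshev-type cubature formulas for doubling weighted spheres, balls, and simplexes.* Trans. Amer. Math. Soc., 2019, v. 372, 7425–7460.
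6. Brandolini L., Gariboldi B., Gigante G. *On a sharp lemma of Cassels and Montgomery on manifolds.* arXiv:2003.09339.
7. Bilyk D., Dai F., Steinerberger S. *General and refined Montgomery lemmata.* arXiv:1801.07701.
8. An J., Owen A.B. *Quasi-regression.* J. Complexity, 2001, v. 17, 588–607.
9. Sloan I.H. *Polynomial interpolation and hyperinterpolation over general regions.* J. Approx. Theory, 1995, v. 83, 238–254.
10. An C., Cai M., Goda T. *Quasi-Monte Carlo hyperinterpolation.* arXiv:2506.11622.
11. An C., Sommariva A., Vianello M. *On the role of weak Marcinkiewicz–Zygmund constants in polynomial approximation by orthogonal bases.* arXiv:2601.04708.
12. Migliorati G., Nobile F. *Analysis of discrete least squares on multivariate polynomial spaces with evaluations at low-discrepancy point sets.* J. Complexity, 2015, v. 31, 517–542.
13. Niederreiter H. *Low-discrepancy and low-dispersion sequences.* J. Number Theory, 1988, v. 30, 51–70.
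14. Owen A.B. *Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences.* In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995, 299–317.
15. Owen A.B. *Monte Carlo variance of scrambled net quadrature.* SIAM J. Numer. Anal., 1997, v. 34, 1884–1910.
16. Roth K.F. *On irregularities of distribution.* Mathematika, 1954, v. 1, 73–79.
17. Proinov P.D. *On irregularities of distribution.* C. R. Acad. Bulgare Sci., 1986, v. 39, 31–34.
18. Clunie J. *On a problem of Erdős.* J. London Math. Soc., 1967, v. 42, 133–136.
19. Alexeev B., Putterman M., Sawhney M., Sellke M., Valiant G. *Short proofs in combinatorics, probability and number theory II.* arXiv:2604.06609.
20. Szegő G. *Orthogonal Polynomials.* 4th edition, Amer. Math. Soc., 1975.
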